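\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\allowdisplaybreaks
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Order-Optimal Bounds on the Number of Support Points of the Capacity-Achieving Input for Poisson Channels with Arbitrary Compact Input Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discrete-time Poisson channel with dark current $\lambda$ when the input is confined to an arbitrary compact set. Let $C$ be the capacity and $N$ the number of support points of the optimal input. For the interval $[0,\sfA]$ and fixed $\lambda$, it was recently shown that $N$ has order $\sfA^{2/3}$, or equivalently $\rme^{4C/3}$.

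We determine how large $N$ can be for other sets. First, $N=O(\rme^{2C})$ for every compact set and every dark current, with an absolute constant. Second, every pair $(N,C)$ with $\rme^{C}<N\le \sfc\,\rme^{2C}$ is attained by some set, where $\sfc>0$ is an absolute constant. Third, the largest value of $N$ over compact subsets of $[0,\sfA]$ has order $1+\sfA^2/(\sfA+\lambda)$. Thus, for fixed $\lambda$, forbidding suitably chosen intensities raises the number of levels in use from order $\sfA^{2/3}$ to order $\sfA$. The forbidden intensities can all be taken from two end segments that make up any fixed fraction of $[0,\sfA]$.
\end{abstract}

\section{Introduction}
In the discrete-time Poisson channel, an input intensity $x\ge0$ produces a count $Y$ with law
\begin{equation}
P_{Y|X}(y|x)=\frac{(x+\lambda)^y}{y!}\rme^{-(x+\lambda)},\qquad y=0,1,2,\dots,
\end{equation}
where $\lambda\ge0$ is the \emph{dark current} and $0^0=1$. Given a compact set $\cK\subset[0,\infty)$ with at least two points, let
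\begin{equation}
C(\cK,\lambda)=\max_{P_X:\ X\in\cK}I(X;Y),\qquad N(\cK,\lambda)=|\supp(P_{X^\star})|,
\end{equation}
where $P_{X^\star}$ is the unique maximizer. The choice $\cK=[0,\sfA]$ is the usual amplitude constraint. A finite $\cK$ describes a transmitter whose levels are fixed and whose probabilities are optimized.

Since $I(X;Y)\le H(X)$, we always have $N\ge\rme^{C}$. This paper asks about the opposite direction. \emph{Does the capacity alone limit the number of levels that the optimal input uses? Can a subset of $[0,\sfA]$ require far more levels than the whole interval?} Both answers are yes, and we find the exact orders.

\subsection{Background}
For $\cK=[0,\sfA]$, Shamai \cite{shamai} proved that the optimal input has finite support. With $\lambda=0$, Dytso, Barletta and Shamai \cite{dbs} placed $N$ between the orders $\sqrt{\sfA}$ and $\sfA\log^2\sfA$. Our starting point is their later paper \cite{bds}. It obtains $N=O(\sfA)$ for each fixed $\lambda$ by counting the zeros of an entire function, discusses the inequality $N\ge\rme^C$, and plots $C$ against $\log N$, finding a slope near $0.7$. Fan, Zou, Gao, Chen and Wang \cite{fanP} have since proved that, for fixed $\lambda$,
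\begin{equation}\label{eq:interval}
N([0,\sfA],\lambda)\sim\Big(\frac{81}{128\pi^2}\Big)^{1/3}\sfA^{2/3},\qquad \sfA\to\infty .
\end{equation}
Because $C=\frac12\log\sfA+O(1)$ \cite{lm}, the limiting slope for intervals is $3/4$. This is the scaling law predicted by Abbott and Machta \cite{am}. For the Gaussian channel it is established in \cite{fanG,li}; see also the lower bound in \cite{firdaus}.

All of these results concern intervals. The work closest in spirit to our lower bound is that of Kashyap and Krishnapur \cite{kk}. They built Gaussian mixtures with means in $[-\sfA,\sfA]$ and order $\sfA^2$ modes, showing that the mode count behind the $O(\sfA^2)$ support bound of \cite{dyps} cannot be improved in general. Their mixing laws are not required to be optimal inputs. Here we need exact optimizers, and this is the main difficulty.

\subsection{Organization}
Sec.~\ref{sec:prelim} collects the Karush--Kuhn--Tucker (KKT) conditions and the analytic tools. Sec.~\ref{sec:main} states and discusses the results, Sec.~\ref{sec:proofs} proves them, and Sec.~\ref{sec:concl} lists open questions. The technical lemmas are proved in the appendices.

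\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Logarithms are natural. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute. The total mass of a measure $\nu$ is $|\nu|$, and $\delta_t$ is the unit mass at $t$. A signed measure is \emph{locally bounded} if its variation on every unit interval is $O(1)$.

We use the coordinate $t=\sqrt{x+\lambda}$ and put
\begin{equation}
p_t(y)=\rme^{-t^2}\frac{t^{2y}}{y!},\qquad f_\nu(y)=\int p_t(y)\,\rmd\nu(t),\qquad u_\nu(t)=\sum_{y}p_t(y)\log\frac{f_\nu(y)}{p_t(y)} .
\end{equation}
The argument $y$ is often omitted. For $s>0$ and $t\ge0$, the relative entropy satisfies
\begin{equation}\label{eq:KL}
D(p_t\|p_s)=2t^2\log(t/s)+s^2-t^2\le(s-t)^2(1+2t/s).
\end{equation}

\subsection{KKT Equations}
Note that $u_\nu(t)=\log|\nu|-D(p_t\,\|\,f_\nu/|\nu|)$. The standard optimality conditions \cite{kemperman,shamai} therefore take the following form. The normalization by $\rme^C$ is also used in \cite{fanP}.

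\begin{lemma}\label{lem:KKT}
Let $\mathcal T=\{\sqrt{x+\lambda}:x\in\cK\}$. A finite nonzero measure $\nu$ on $\mathcal T$ is $\rme^{C}$ times the law of $\sqrt{X^\star+\lambda}$ if and only if
\begin{equation}
u_\nu\ge0\ \text{ on }\mathcal T,\qquad u_\nu=0\ \text{ on }\supp(\nu).
\end{equation}
\end{lemma}

The optimizer is unique because the optimal output is unique and a Poisson mixture determines its mixing law. In particular, suppose that $\nu$ consists of $n\ge2$ atoms and that $u_\nu$ vanishes at each of them. Then these atoms form an input set with $N=n$ and $C=\log|\nu|$.

\subsection{Identities for a Reference Output}
Let $\psi$ be the digamma function and $E_m(x)=\int_1^\infty\rme^{-xs}s^{-m}\rmd s$. Define
\begin{equation}
q(y)=\frac{\rme^{y\psi(y+1)-y-1}}{y!},\qquad q_0(y)=\int_0^\infty p_t(y)\,\rmd t=\frac{\Gamma(y+\frac12)}{2\,y!},
\end{equation}
and the kernels $k(z,s)=\sum_y p_zp_s/q$ and $k_0(z,s)=\sum_y p_zp_s/q_0$. Apart from its value at $y=0$, the sequence $q$ is the untilted digamma weight of Cheraghchi and Ribeiro \cite{cr}. Put $\rho_\infty=\sqrt{2/(\pi\rme)}$.

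\begin{lemma}\label{lem:ref}
We have $q(y)\asymp q_0(y)\asymp(1+y)^{-1/2}$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item For $t\ge0$, $\ u_\nu(t)=-E_2(t^2)+\sum_yp_t\log(f_\nu/q)$.
\item There is a function $\rho$, analytic for $|\arg z|<\pi/4$ and real on $(0,\infty)$, such that $q=\int_0^\infty p_t\,\rho(t)\,\rmd t$. It satisfies $|\rho(z)-\rho_\infty|\lesssim1/\Re(z^2)$, and $\rho(t)\rmd t$ is locally bounded.
\item For $\Re z\ge0$ and $s\ge0$, $\ |k(z,s)|\lesssim|\rme^{-(z-s)^2}|$.
\item We have $k_0(t,s)=\pi^{-1/2}(\rme^{-(t-s)^2}+\rme^{-(t+s)^2})$. For $t\ge0$ and any finite signed measure $\mu$ on $[0,\infty)$,
\begin{equation}
\Big|\int k_0(t,s)\,\rmd\mu(s)\Big|\lesssim\sup_{0\le t'\le t}\rme^{-(t-t')^2}\Big|\int k(t',s)\,\rmd\mu(s)\Big|.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ref}.
\end{proof}

We also use the following elementary facts, for $z\in\mathbb C$ and $s,t\ge0$:
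\begin{align}
|p_z(y)|&=\rme^{2(\Im z)^2}p_{|z|}(y),\label{eq:mod}\\
p_t(y)&\le p_{\sqrt y}(y)\,\rme^{-(\sqrt y-t)^2}\lesssim q(y)\,\rme^{-(\sqrt y-t)^2},\label{eq:tail}\\
\sqrt{p_s(y)p_t(y)}&\lesssim q(y)\,\rme^{-(s-t)^2/5-(\sqrt y-t)^2/10},\label{eq:bhat}\\
|\partial_t\log p_t(y)|+|\partial_t^2\log p_t(y)|&\lesssim1+(\sqrt y-t)^2\qquad(t\ge1).\label{eq:score}
\end{align}
Here \eqref{eq:tail} follows from $\log a\le a-1$ and Stirling's formula, and it implies \eqref{eq:bhat}. The measure $\sum_yq(y)\delta_{\sqrt y}$ is locally bounded, so Gaussian sums against $q$ are bounded like Gaussian integrals. By \eqref{eq:tail}, $f_\nu\lesssim q$ whenever $\nu$ is locally bounded.

\subsection{Tools from Complex and Fourier Analysis}
Jensen's formula gives the following zero count.
\begin{lemma}\label{lem:jensen}
If $g$ is analytic on $|z-z_0|\le2r$, bounded there by $M$, and $g(z_0)\ne0$, then $g$ has at most $\log_2(M/|g(z_0)|)$ zeros in $|z-z_0|\le r$.
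\end{lemma}

\begin{lemma}[Ingham \cite{ingham}]\label{lem:ingham}
If the real numbers $s_l$ are at mutual distance at least $h$ and $T>\pi/h$, then $\int_{-T}^T|\sum_lc_l\rme^{\rmi\xi s_l}|^2\rmd\xi\ge\sfc\sum_l|c_l|^2$ for all finite sums, where $\sfc>0$ depends only on $h$ and $T$.
\end{lemma}

Finally, let $V(s)=\int\rme^{-(s-s')^2}\rmd\mu(s')$, where $\mu$ is finite or locally bounded. Completing the square gives, for $\tau>0$,
\begin{equation}\label{eq:window}
\int\rme^{-\frac{\tau}{1+\tau}s^2-\rmi\xi s}\,\rmd\mu(s)=\sqrt{\frac{1+\tau}{\pi}}\;\rme^{(1+\tau)\xi^2/4}\int V(s)\,\rme^{-\tau s^2-\rmi(1+\tau)\xi s}\,\rmd s .
\end{equation}

\section{Main Result and Discussion}\label{sec:main}
For $\sfA>0$ write $L=\sqrt{\sfA+\lambda}-\sqrt\lambda$, so that $L^2\asymp\sfA^2/(\sfA+\lambda)$.

\begin{theorem}\label{thm:main}
There are absolute constants $\sfc_1,\dots,\sfc_6>0$ such that the following hold for every $\lambda\ge0$.
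\begin{enumerate}[label=(\roman*)]
\item \emph{(Upper Bound in Terms of Capacity)} For every compact $\cK\subset[0,\infty)$,
\begin{equation}
N(\cK,\lambda)\le\sfc_1\,\rme^{2C(\cK,\lambda)}.
\end{equation}
\item \emph{(Attainable Pairs)} If an integer $n\ge2$ and a real number $R$ satisfy $\rme^R<n\le\sfc_2\,\rme^{2R}$, then some $n$-point set $\cK$ has $N(\cK,\lambda)=n$ and $C(\cK,\lambda)=R$.
\item \emph{(Largest Support under an Amplitude Constraint)} For every $\sfA>0$,
\begin{equation}
\sfc_3\Big(1+\frac{\sfA^2}{\sfA+\lambda}\Big)\le\max_{\cK\subseteq[0,\sfA]\ \mathrm{compact}}N(\cK,\lambda)\le\sfc_4\Big(1+\frac{\sfA^2}{\sfA+\lambda}\Big).
\end{equation}
\item \emph{(Restricting Only the Two Ends)} Suppose that $\sfc_5\sqrt{\log(2+L)}\le d\le L/2$, and let
\begin{equation}
\mathcal I=\{x:\ \sqrt\lambda+d\le\sqrt{x+\lambda}\le\sqrt{\sfA+\lambda}-d\}.
\end{equation}
There is a set $\mathcal F\subset[0,\sfA]$ of $O(d^2)$ points with the following property. For $\cK=\mathcal I\cup\mathcal F$ and every $x\in\mathcal I$, some $x^\star\in\supp(P_{X^\star})$ satisfies
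\begin{equation}
|\sqrt{x^\star+\lambda}-\sqrt{x+\lambda}|\le\sfc_6/d .
\end{equation}
\end{enumerate}
\end{theorem}

Parts (i) and (ii) describe the region in which the plot of \cite{bds} can lie when the input set is arbitrary:
\begin{equation}
\tfrac12\log N-O(1)\le C\le\log N,
\end{equation}
and only the additive constant is left undetermined. By \eqref{eq:interval}, intervals lie asymptotically halfway between the two edges.

For $\lambda>0$, the zero count in \cite{bds} needs only the KKT equalities and the inclusion $\supp(P_{X^\star})\subseteq[0,\sfA]$. Part (iii) shows that these two facts cannot give a bound of order less than $\sfA$ for fixed $\lambda$. It also gives the correct dependence on the dark current: the bound in \cite{bds} grows linearly in $\lambda$, while $\sfA^2/(\sfA+\lambda)$ decreases.

Part (iv) shows that the effect is not confined to finite input sets. The interval $\mathcal I$ has length $(1-2d/L)\sfA$, and for $d\le L/4$ it contains at least order $Ld$ support points. Fix $\lambda$ and $0<\eta\le1/4$, and take $d=\eta L$ with $\sfA$ large. Then an unrestricted interval of length $(1-2\eta)\sfA$ carries at least order $\eta\sfA$ support points. With $d=\sfA^{1/4}$, a vanishing fraction of $[0,\sfA]$ is forbidden and $N\gtrsim\sfA^{3/4}$, which still exceeds \eqref{eq:interval}.

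Uniformity in $\lambda$ lets us pass to the Gaussian channel, where the order $\sfA^2$ of \cite{dyps} is attained.

\begin{cor}\label{cor:gauss}
For the channel $Y=X+Z$ with $Z\sim\mathcal N(0,1)$ and every $\sfA\ge1$, there is a constellation in $[-\sfA,\sfA]$ with $\gtrsim\sfA^2$ points whose capacity-achieving input gives positive probability to every point.
\end{cor}

We make no attempt to compute the constants. The extremal sets in Theorem~\ref{thm:main} depend on $\lambda$. They are obtained by perturbing an explicit constellation, and the perturbation comes from a fixed point theorem.

\section{Proofs}\label{sec:proofs}
\subsection{Upper Bound on the Number of Support Points}
Let $\nu$ be the optimal measure of Lemma~\ref{lem:KKT}, and write $f=f_\nu$, $u=u_\nu$ and $\cS=\supp(\nu)$. We cover $\cS$ by intervals of total length $O(\rme^C)$ and show that an interval of length $\ell$ in this cover contains $O(\ell^2)$ points. The two local mass estimates below have Gaussian counterparts in \cite[Lemma~3.1]{fanG}.

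\emph{Local mass.} Let $I$ be a closed unit interval with $\nu(I)>0$, and let $t=\min(\cS\cap I)$. By concavity of the logarithm and \eqref{eq:KL},
\begin{equation}\label{eq:local}
0=u(t)\ge\log\nu(I)-\max_{t\le s\le t+1}D(p_t\|p_s)\ge\log\nu(I)-3 .
\end{equation}
So $\nu$ is locally bounded and $f\lesssim q$. Lemma~\ref{lem:ref}(a) then gives
\begin{equation}\label{eq:abslog}
\sum_yp_t\,|\log(f/q)|\le O(1)-u(t),\qquad t\ge0 .
\end{equation}

\emph{The cover.} Jensen's inequality, \eqref{eq:tail} and the Cauchy--Schwarz inequality give
\begin{equation}
\rme^{u(t)}\le\Big(\sum_y\sqrt{p_tf}\Big)^2\lesssim\sum_yf(y)\,\rme^{-(\sqrt y-t)^2/2}\lesssim\int\rme^{-(s-t)^2/3}\rmd\nu(s).
\end{equation}
Hence there are absolute constants $r\ge1$ and $m>0$ such that, for $t\ge0$, $\nu((t-r,t+r))\le m$ implies $u(t)\le-1$. The set
\begin{equation}
\mathcal H=\{t\in\bbR:\ \nu((t-2r,t+2r))>m\}
\end{equation}
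is open and contains $[t-r,t+r]$ for every $t\in\cS$. By Fubini's theorem its length is at most $4r\rme^C/m$. Let $(b-\ell,b)$ be a component of $\mathcal H$ that meets $\cS$. Then $b\ge1$, $\ell\ge1$, $u(b)\le-1$, and the component has $\nu$-mass greater than $m$.

\emph{Components with $b\ge10\ell$.} Lemma~\ref{lem:ref}(a) extends $u$ analytically to the disk $|z-b|\le2\ell$, where $|E_2(z^2)|\le1$. For real $t$ in this disk, \eqref{eq:KL} gives
\begin{equation}
u(t)\ge\log m-\sup_{b-\ell<s<b}D(p_t\|p_s)\ge-O(\ell^2).
\end{equation}
By \eqref{eq:mod} and \eqref{eq:abslog}, $|u(z)|\lesssim\ell^2\rme^{8\ell^2}$ on the disk. Since $|u(b)|\ge1$, Lemma~\ref{lem:jensen} shows that the component contains $O(\ell^2)$ zeros of $u$.

\emph{Components with $b<10\ell$.} Here we remove the singularity at the origin as in \cite{bds}. The moments $m_y=y!f(y)$ are positive and log-convex, so $\Delta_y=\log(m_ym_{y+2}/m_{y+1}^2)\ge0$. Differentiating $u(\sqrt x)=\rme^{-x}\sum_y\frac{x^y}{y!}\log m_y-x\log x+x$ twice gives the entire function
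\begin{equation}
g(x):=-x\frac{\rmd^2}{\rmd x^2}u(\sqrt x)=1-x\rme^{-x}\sum_y\Delta_y\frac{x^y}{y!}.
\end{equation}
By Rolle's theorem, for any $a>0$ the number of points of $\cS$ in $[0,a]$ exceeds the number of zeros of $g$ in $(0,a^2)$ by at most two. On $(0,1)$ the series is nondecreasing and $\rme^x/x$ is strictly decreasing, so $g$ has at most one zero there. Thus $\cS$ has at most three points in $[0,1]$.

Suppose that there is also a point $t\in\cS\cap[1,b]$. Since $p_t(0),p_t(1)\ge\rme^{-b^2}$, \eqref{eq:abslog} gives $|\log m_0|+|\log m_1|\lesssim\rme^{b^2}$. Log-convexity and $f\lesssim q$ give $m_0(m_1/m_0)^y\le m_y\lesssim y!$. Therefore $\Delta_y\lesssim\rme^{b^2}(1+y)^2$, and $|g(z)|\le\rme^{O(b^2)}$ for $|z|\le2b^2$. As $g(0)=1$, Lemma~\ref{lem:jensen} shows that $\cS$ has $O(b^2)=O(\ell^2)$ points in $[0,b]$.

Summing over the components, $N\lesssim\sum\ell^2\le(\sum\ell)^2\lesssim\rme^{2C}$. This proves (i). If $\cK\subseteq[0,\sfA]$, then \eqref{eq:local} gives $\rme^C\le\rme^3(1+L)$, and the upper bound in (iii) follows.

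\subsection{A Dense Solution of the KKT Equations}\label{sec:construct}
We start from a lattice whose spacing varies slowly, sparse at both ends and dense in the middle. Fix $\lambda\ge0$, $n\ge2$ and $\eps>0$. Throughout, $\eps$ is below a small absolute constant, and ``large'' means above an absolute constant. Put
\begin{equation}
\ell=\sqrt{6\pi n/\eps},\qquad t_-=\sqrt\lambda,\qquad t_+=t_-+\ell,\qquad\omega(t)=\max\Big\{0,\frac{\eps(t-t_-)(t_+-t)}{\ell}\Big\}.
\end{equation}
Let $\theta$ be the cubic polynomial with $\theta(t_-)=0$ and $\theta'=\omega$ on $[t_-,t_+]$. Then $\theta(t_+)=\pi n$. The \emph{nodes} $t_1<\dots<t_n$ are the zeros of $\cos\theta$ in $[t_-,t_+]$, and we write $\omega_j=\omega(t_j)$.

The function $\omega$ is $\eps$-Lipschitz. Consequently $\omega(t)\le\eps|t-t_\pm|$, every node is at distance at least $\sqrt{\pi/\eps}$ from $t_\pm$, and
\begin{align}
|t_i-t_j|&\ge\min\{\pi/(2\omega_j),\sqrt{\pi/\eps}\},\qquad i\ne j,\label{eq:gap}\\
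\omega(s)^2&\le(1+\eps)\,\omega(t)^2+2\eps(s-t)^2,\qquad s,t\in\bbR.\label{eq:slow}
\end{align}

We give each node the weight that would be exact for an infinite lattice in Gaussian noise. Let $\phi(s)=\sqrt{2/\pi}\,\rme^{-2s^2}$ and
\begin{equation}
\Theta_\omega(s)=\sum_{m\in\mathbb Z}\phi(s-m\pi/\omega),\qquad\Theta_0=\phi,\qquad W(\omega)=\exp\int\phi\log\frac{\phi}{\Theta_\omega}.
\end{equation}
The function $W$ is positive and continuous on $[0,\infty)$. Poisson summation gives $\Theta_\omega(s)=\frac\omega\pi\sum_m\rme^{-m^2\omega^2/2+2\rmi m\omega s}$. We also have $\int\phi(s)\cos(2\omega s)\rmd s=\rme^{-\omega^2/2}$ and $\exp\int\phi\log\phi=\rho_\infty$. Hence
\begin{equation}\label{eq:W}
W(\omega)=\rho_\infty\frac\pi\omega\big(1+O(\rme^{-\omega^2})\big),\qquad\omega\ge1 .
\end{equation}
Set $w_j=W(\omega_j)\rho(t_j)/\rho_\infty$, so that $w_j\asymp1/(1+\omega_j)$. The interval $[t,t+1]$ contains $O(1+\omega(t))$ nodes, so $\nu_0=\sum_jw_j\delta_{t_j}$ is locally bounded. Together with \eqref{eq:slow}, this gives, for fixed $0<\beta'<\beta$ and $\varsigma>0$ and small $\eps$,
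\begin{equation}\label{eq:sum}
\sum_j\rme^{-\beta\omega_j^2-\varsigma(t-t_j)^2}\lesssim\rme^{-\beta'\omega(t)^2},\qquad t\in\bbR .
\end{equation}
We use \eqref{eq:sum} only for finitely many numerical triples $(\beta,\beta',\varsigma)$.

Now perturb both the weights and the positions. For $v=(a,b)\in\bbR^{2n}$ and $h\in\bbR^n$ define
\begin{gather}
\nu_v=\sum_jw_j\rme^{a_j}\delta_{t_j+b_j},\qquad f_v=f_{\nu_v},\qquad u_v=u_{\nu_v},\qquad\Phi_j(v)=u_v(t_j+b_j),\\
\|v\|=\max_j\rme^{0.45\omega_j^2}\max\{|a_j|,|b_j|\},\qquad\|h\|_*=\max_j\rme^{0.85\omega_j^2}|h_j| .
\end{gather}
Let $\cL$ be the derivative of $\Phi$ at $0$. The next three lemmas are proved in Appendices~\ref{app:approx}--\ref{app:inverse}.

\begin{lemma}\label{lem:approx}
\begin{enumerate}[label=(\alph*)]
\item For all $y$, $|f_0(y)/q(y)-1|\lesssim\rme^{-0.495\,\omega(\sqrt y)^2}$. If $\omega(t)$ is large, $|u_0'(t)|\lesssim\rme^{-0.49\,\omega(t)^2}$.
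\item Let $\|v\|\le1$. For all $y$, $|f_v(y)/q(y)-1|\lesssim\rme^{-0.44\,\omega(\sqrt y)^2}$. If $\omega(t)$ is large, $|u_v(t)|\lesssim\rme^{-0.43\,\omega(t)^2}$.
\item As $\eps\to0$, $\|\Phi(0)\|_*\to0$ uniformly in $n$ and $\lambda$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:quad}
If $\|v\|\le1$, then $\|\Phi(v)-\Phi(0)-\cL v\|_*\lesssim\|v\|^2$.
\end{lemma}

\begin{lemma}\label{lem:inverse}
For every $h\in\bbR^n$ there is $v\in\bbR^{2n}$ with $\cL v=h$ and $\|v\|\lesssim\|h\|_*$.
\end{lemma}

Lemma~\ref{lem:inverse} is the central step. Its proof uses the fact that there are two unknowns for each equation.

\begin{prop}\label{prop:exact}
There is an absolute $\eps_0>0$ such that, for all $\lambda\ge0$, $n\ge2$ and $0<\eps\le\eps_0$, the equation $\Phi(v)=0$ has a solution with $\|v\|\le1/10$. For any such solution, the points $t_j+b_j$ are distinct and lie in $(t_-,t_+)$, and the corresponding input set has $N=n$ and $\rme^C=|\nu_v|\le\rme^3(1+\ell)$.
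\end{prop}
\begin{proof}
Let $B\ge3$ bound the constants in Lemmas~\ref{lem:quad} and~\ref{lem:inverse}, and put $\varrho=1/(2B^2)$. By Lemma~\ref{lem:approx}(c), choose $\eps_0$ so that $B\|\Phi(0)\|_*\le\varrho/2$ for $\eps\le\eps_0$. For $\|v\|\le\varrho$ we then have $B\|\cL v-\Phi(v)\|_*\le\varrho$. So the convex set
\begin{equation}
\Gamma_\eps(v)=\{v':\ \|v'\|\le\varrho,\ \cL v'=\cL v-\Phi(v)\}
\end{equation}
is nonempty. The correspondence $\Gamma_\eps$ has a closed graph, and Kakutani's fixed point theorem gives $v\in\Gamma_\eps(v)$. This means $\Phi(v)=0$.

Since $|b_j|\le\frac1{10}\rme^{-0.45\omega_j^2}$, \eqref{eq:gap} shows that each node moves by at most a tenth of its distance to any other node or to $t_\pm$. The remaining claims follow from Lemma~\ref{lem:KKT} and \eqref{eq:local}.
\end{proof}

\subsection{Lower Bound on the Number of Support Points}
\emph{Proof of the lower bound in (iii).} Take $\eps=\eps_0$ and $n=\lfloor\eps_0L^2/(6\pi)\rfloor$, so that $\ell\le L$. If $n\ge2$, apply Proposition~\ref{prop:exact}. Otherwise $L=O(1)$ and the bound is trivial.

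\emph{Proof of (ii).} Fix $n$ and $R$. If $\sfc_2$ is small, every solution in Proposition~\ref{prop:exact} with $\eps=\eps_0$ has $\rme^C\le\rme^3(1+\sqrt{6\pi n/\eps_0})<\rme^R$. As $\eps\to0$ we have $\max\omega=\eps\ell/4\to0$, so all gaps tend to infinity by \eqref{eq:gap}. The $n$ inputs can then be distinguished with vanishing error probability, and the capacity tends to $\log n>R$. Choose $\eps_1<\eps_0$ so that every solution with $\eps=\eps_1$ has $C>R$.

Identify the balls $\{\|v\|\le\varrho\}$ for different $\eps$ with one cube by rescaling the coordinates. Let $\Pi$ be the nearest-point projection onto $[\eps_1,\eps_0]$. Since $\Phi$ and $\cL$ depend continuously on $\eps$, Kakutani's theorem applies to
\begin{equation}
(\eps,v)\longmapsto\{\Pi(\eps+\log|\nu_v|-R)\}\times\Gamma_\eps(v).
\end{equation}
At a fixed point, $\Phi(v)=0$ and $\log|\nu_v|=C$. The two strict inequalities above rule out $\eps=\eps_0$ and $\eps=\eps_1$. Hence $C=R$.

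\emph{Proof of Corollary~\ref{cor:gauss}.} We may assume that $n=\lfloor\eps_0\sfA^2/(6\pi)\rfloor\ge2$. Take $\eps=\eps_0$, so that $\ell\le\sfA$, and let $\lambda\to\infty$ in Proposition~\ref{prop:exact}. After translation by $-\sqrt\lambda$, the atoms stay separated in $[0,\ell]$ and their weights stay bounded above and away from zero. A subsequence converges to a measure $\nu$ with exactly $n$ atoms $s_j$. The limit argument at the end of Appendix~\ref{app:approx} turns $\Phi_j=0$ into
\begin{equation}
\int\phi(s-s_j)\log\frac{(\phi*\nu)(s)}{\phi(s-s_j)}\,\rmd s=0,\qquad1\le j\le n .
\end{equation}
These are the KKT equations for Gaussian noise of variance $1/4$ on the input set $\{s_j\}$, whose optimizer is unique. The map $s\mapsto2s-\ell$ gives the result.

\subsection{On the Location of Support Points When Only the Ends Are Restricted}
We prove (iv). Take $n=\lfloor\eps_0L^2/(6\pi)\rfloor$ and $\eps=6\pi n/L^2$, so that $\ell=L$. On $I=[t_-+d,t_+-d]$ we have $\omega\ge\bar\omega:=\eps d/2$. If $\sfc_5$ is large, then $n\ge2$, $\eps_0/2\le\eps\le\eps_0$, $\bar\omega$ is large, and $1+L\le\rme^{0.01\bar\omega^2}$.

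Let $\nu_v$ be given by Proposition~\ref{prop:exact}. It has $O(d^2)$ atoms outside $I$, and the corresponding intensities form $\mathcal F$. Let $\nu^\star$, $f^\star$ and $u^\star$ belong to the optimal input on $I\cup\supp(\nu_v)$. Then
\begin{align}
\sum_y\frac{(f^\star-f_v)^2}{q}&\lesssim\sum_y(f^\star-f_v)\log\frac{f^\star}{f_v}=\int(u^\star-u_v)\,\rmd(\nu^\star-\nu_v)\label{eq:st1}\\
&\le-\int_Iu_v\,\rmd\nu^\star\label{eq:st2}\\
&\lesssim(1+L)\,\rme^{-0.43\bar\omega^2}\le\rme^{-0.42\bar\omega^2},\label{eq:st3}
\end{align}
where \eqref{eq:st1} uses $f^\star,f_v\lesssim q$; \eqref{eq:st2} uses Lemma~\ref{lem:KKT} and $\Phi(v)=0$; and \eqref{eq:st3} uses \eqref{eq:local} and Lemma~\ref{lem:approx}(b).

Let $\mu$ be the sum of $\nu^\star-\rho(s)\rmd s$ and its reflection about the origin. By Lemma~\ref{lem:ref}(b) and (d),
\begin{equation}
V(t):=\int\rme^{-(t-s)^2}\rmd\mu(s)=\sqrt\pi\sum_yp_t\,\frac{f^\star-q}{q_0}.
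\end{equation}
The function $V$ is $O(1)$ on $\bbR$. Write $f^\star-q=(f^\star-f_v)+(f_v-q)$. Apply Cauchy--Schwarz and \eqref{eq:st3} to the first part, and Lemma~\ref{lem:approx}(b) and \eqref{eq:slow} to the second. This gives $|V(t)|\lesssim\rme^{-0.21\bar\omega^2}$ within distance $\bar\omega$ of $I$. Fix $t_0\in I$. By \eqref{eq:window} with $\tau=1$,
\begin{equation}\label{eq:lowfreq}
\Big|\int\rme^{-(s-t_0)^2/2-\rmi\xi s}\,\rmd\mu(s)\Big|\lesssim\rme^{-0.08\bar\omega^2},\qquad|\xi|\le\bar\omega/2 .
\end{equation}

We finish with the band-limited test used in \cite[Lemma~3.1]{fanG}. Fix a nonzero Schwartz function $h_0$ with spectrum in $[-1/4,1/4]$, and choose $r_0$ so that $P(s)=(r_0^2-s^2)|h_0(s)|^2$ has positive integral. By \eqref{eq:lowfreq} and Fourier inversion, the integral of $P(\bar\omega(s-t_0))\rme^{-(s-t_0)^2/2}$ against $\mu$ is $O(\rme^{-0.08\bar\omega^2})$. Since $t_0\ge\bar\omega$, its integral against $\rho(|s|)\rmd s$ is $\bar\omega^{-1}(\rho_\infty\int P+o(1))$ as $\bar\omega\to\infty$. So its integral against $\nu^\star$ plus the reflection of $\nu^\star$ is positive. As $P\le0$ outside $[-r_0,r_0]$, the measure $\nu^\star$ has a support point within $r_0/\bar\omega\lesssim1/d$ of $t_0$. This proves (iv).

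\section{Conclusion}\label{sec:concl}
For every compact input set and every dark current, the support size of the optimal Poisson input lies between $\rme^C$ and a constant times $\rme^{2C}$, and both orders occur. For fixed dark current, the order $\sfA$ obtained by zero counting is thus the exact worst case over subsets of $[0,\sfA]$. The smaller order $\sfA^{2/3}$ for the interval depends on the shape of the input set near its ends.

Several questions remain. We do not know the best constants in Theorem~\ref{thm:main}, or the largest possible support when $\cK$ is a union of a given number of intervals. Our construction adjusts the positions of the levels, so it also leaves open how many levels of an equally spaced constellation can be in use.

\appendices

\section{Proof of Lemma~\ref{lem:ref}}\label{app:ref}
Let $Y$ be Poisson with mean $x$. Then $\bbE[\psi(Y+1)]=\log x+E_1(x)$, because both sides have derivative $(1-\rme^{-x})/x$ and the same limit at $0$. Hence
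\begin{equation}
\bbE[Y\psi(Y+1)]=x\,\bbE[\psi(Y+2)]=x\log x+xE_1(x)+1-\rme^{-x}=x\log x+1-E_2(x).
\end{equation}
This says that $\sum_yp_t\log(q/p_t)=-E_2(t^2)$, which is (a).

Let $r(y)=q(y)/(\rho_\infty q_0(y))$ for real $y\ge0$, and let $\chi(\tau)=\tau/(2\sinh(\tau/2))$. The formula $\psi'(a)=\int_0^\infty\tau\rme^{-a\tau}(1-\rme^{-\tau})^{-1}\rmd\tau$ and one integration by parts give
\begin{equation}
(\log r)''(y)=2\psi'(y+1)+y\psi''(y+1)-\psi'(y+\tfrac12)=\int_0^\infty\rme^{-y\tau}(\chi^2-\chi)\,\rmd\tau .
\end{equation}
By Stirling's formula, $\log r(y)\to0$ as $y\to\infty$. So $\log r$ is the Laplace transform of the bounded integrable function $\kappa=(\chi^2-\chi)/\tau^2$. In particular $q\asymp q_0\asymp(1+y)^{-1/2}$. Exponentiating,
\begin{equation}\label{eq:laplace}
r(y)^{\pm1}=1+\int_0^\infty\rme^{-y\tau}\kappa_\pm(\tau)\,\rmd\tau,\qquad\kappa_\pm=\sum_{m\ge1}\frac{(\pm\kappa)^{*m}}{m!}\in L^1\cap L^\infty .
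\end{equation}
With $t_\tau=t\rme^{-\tau/2}$ we have $\rme^{-y\tau}p_t(y)=\rme^{t_\tau^2-t^2}p_{t_\tau}(y)$. Substituting this in $q=\rho_\infty r\int p_t\,\rmd t$ gives the representation in (b), with
\begin{equation}
\rho(z)=\rho_\infty\Big(1+\int_0^\infty\kappa_+(\tau)\,\rme^{\tau/2-z^2(\rme^\tau-1)}\rmd\tau\Big).
\end{equation}
The bound on $\rho-\rho_\infty$ follows from $\kappa_+\in L^\infty$. From $\kappa_+\in L^1$ we get $\int_0^\infty\rme^{-t^2}|\rho(t)|\rmd t<\infty$, which gives local boundedness near $0$.

The duplication formula gives $k_0(z,s)=\frac2{\sqrt\pi}\rme^{-z^2-s^2}\cosh(2zs)$. By \eqref{eq:laplace},
\begin{align}
\rho_\infty k(z,s)&=\frac2{\sqrt\pi}\rme^{-z^2-s^2}\Big(\cosh(2zs)+\int_0^\infty\kappa_-(\tau)\cosh(2zs\rme^{-\tau/2})\,\rmd\tau\Big),\\
k_0(t,s)&=\rho_\infty\Big(k(t,s)+\int_0^\infty\kappa_+(\tau)\,\rme^{t_\tau^2-t^2}k(t_\tau,s)\,\rmd\tau\Big).
\end{align}
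The first identity and $|\cosh w|\le\rme^{|\Re w|}$ prove (c). The second and $t^2-t_\tau^2\ge(t-t_\tau)^2$ prove (d).

\section{Proof of Lemma~\ref{lem:approx}}\label{app:approx}
\emph{Contours.} Let $\omega=\omega(t)$ be large. Since $\omega\le\eps|t-t_\pm|$, the disk $|z-t|\le300\omega$ lies both in $|z-t|\le t/2$ and in the disk with diameter $[t_-,t_+]$. On it, $\rho=O(1)$, $|\theta''|\le\eps$ and $\theta'=(1+O(\eps))\omega$. Hence
\begin{equation}\label{eq:Im}
\Im\theta(z)=(1+O(\eps))\,\omega\,\Im z,
\end{equation}
and the only zeros of $\cos\theta$ in the disk are nodes.

For $3\le M\le200$ and $0<h\le1$, let $\cR_t(M,h)$ be the rectangle with $|\Im z|\le h\omega$ whose vertical sides pass through the first real points beyond $t\pm M\omega$ at which $\theta\in\pi\mathbb Z$. These sides are at distance $\gtrsim1/\omega$ from all nodes. On them $\theta\in\pi\mathbb Z+\alpha+\rmi\beta$ with $|\alpha|\le|\beta|$, so
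\begin{equation}\label{eq:vertical}
|\cos\theta|^2=1-\sin^2\alpha+\sinh^2\beta\ge1,\qquad|\tan\theta|\le2 .
\end{equation}

\emph{A quadrature estimate.} Let $t\ge0$ and $B\in\{1,2\}$. Let $g$ be entire, with $|g(t+s+\rmi\eta)|\lesssim\exp(B\eta^2-\max\{0,|s|-|\eta|\}^2)$ for real $s\ge-t$ and real $\eta$. We claim that
\begin{equation}\label{eq:quadrature}
\Big|\int g\,\rmd\nu_0-\int_0^\infty g\rho\Big|\lesssim\rme^{-0.99\,\omega(t)^2/B}.
\end{equation}
The proof is the classical contour argument for the trapezoidal rule \cite{tw}. By local boundedness we may assume that $\omega=\omega(t)$ is large. Real points outside $\cR=\cR_t(3,1/B)$ contribute $O(\rme^{-8\omega^2})$ to both integrals. Inside $\cR$, replacing $w_j$ by $\pi\rho(t_j)/\omega_j$ costs $O(\rme^{-0.99\omega^2})$, by \eqref{eq:W}. The residue theorem gives
\begin{equation}
\sum_{t_j\in\cR}\frac{\pi}{\omega_j}(g\rho)(t_j)-\int_{\cR\cap\bbR}g\rho=\frac\rmi2\oint_{\partial\cR}g\rho\,\big(\tan\theta-\rmi\,\mathrm{sgn}\,\Im z\big)\,\rmd z .
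\end{equation}
On the horizontal sides the integrand is $O(\rme^{(1-2+O(\eps))\omega^2/B})$, by \eqref{eq:Im}. On the vertical sides it is $O(\rme^{-3\omega^2})$, by \eqref{eq:vertical}. This proves \eqref{eq:quadrature}.

\emph{Parts (a) and (b).} Put $e_v=f_v/q-1$. By \eqref{eq:mod} and \eqref{eq:tail}, the function $g(z)=p_z(y)/q(y)$ is admissible with $t=\sqrt y$ and $B=2$. This gives the bound on $e_0$ in (a). The mean value theorem, \eqref{eq:tail} and \eqref{eq:score} give $|e_v(y)-e_0(y)|\lesssim\sum_j\rme^{-0.45\omega_j^2-(\sqrt y-t_j)^2/2}$. The bound on $e_v$ in (b) follows from \eqref{eq:sum}.

Let $\omega=\omega(t)$ be large. We have $u_v(t)=-E_2(t^2)+\sum_yp_t\log(1+e_v)$. The first term and its derivative are $O(\rme^{-4\omega^2})$, since $t\ge\omega/\eps$. The measure $\nu_v$ has an atom of mass $\gtrsim1/\omega$ within distance $1$ of $t$. Together with $f_v\lesssim q$ and \eqref{eq:score}, this gives
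\begin{equation}
|\log(1+e_v)|\lesssim\log\omega+(\sqrt y-t)^2+|\log(q/p_t)| .
\end{equation}
Also $p_t|\log(q/p_t)|\lesssim\sqrt{p_tq}\lesssim q\,\rme^{-(\sqrt y-t)^2/2}$. So the terms with $|\sqrt y-t|>3\omega$ contribute $O(\rme^{-4\omega^2})$ to each of $u_v(t)$, $u_v'(t)$ and $\sum_yp_te_v$. For the other terms, $|e_0|\lesssim\rme^{-0.49\omega^2}$ and $|e_v|\lesssim\rme^{-0.43\omega^2}$. This completes (a) and (b).

\emph{Part (c).} By Lemma~\ref{lem:ref}(c), $g(z)=k(z,t)$ is admissible with $B=1$. Thus $|\sum_yp_te_0|\lesssim\rme^{-0.99\omega^2}$. Using $\log(1+e_0)=e_0+O(e_0^2)$ for $|\sqrt y-t|\le3\omega$, we get $|u_0(t)|\lesssim\rme^{-0.98\omega^2}$ for large $\omega$. It therefore suffices to prove that $u_0(t_j)\to0$ along any sequence of parameters and indices with $\eps\to0$ and $\omega_j\to\omega_*<\infty$.

Along such a sequence $t_j\to\infty$. The translate of $\nu_0$ by $-t_j$ converges vaguely to $\nu_\infty=W(\omega_*)\sum_m\delta_{m\pi/\omega_*}$, or to $\nu_\infty=\delta_0$ if $\omega_*=0$, by \eqref{eq:gap}. Let $Y\sim p_{t_j}$. Then $\sqrt Y-t_j$ converges in law to a variable $Z$ with density $\phi$. With $z=\sqrt y-t_j$,
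\begin{equation}
\frac{p_{t_j+s}(y)}{p_{t_j}(y)}=\exp\big(4zs-2s^2+o(1)\big)=(1+o(1))\frac{\phi(z-s)}{\phi(z)},
\end{equation}
uniformly for bounded $z$ and $s$. For bounded $z$, large $|s|$ are controlled by \eqref{eq:tail} and local boundedness. Hence $f_0(Y)/p_{t_j}(Y)$ converges in law to $(\phi*\nu_\infty)(Z)/\phi(Z)$. This ratio is at least $w_j$, which stays away from zero, and its square root has mean $\sum_y\sqrt{p_{t_j}f_0}=O(1)$. Its logarithm is therefore uniformly integrable, and
\begin{equation}
u_0(t_j)\to\int\phi\log\frac{\phi*\nu_\infty}{\phi}=\log W(\omega_*)+\int\phi\log\frac{\Theta_{\omega_*}}{\phi}=0 .
\end{equation}

\section{Proof of Lemma~\ref{lem:quad}}\label{app:quad}
Consider $\Phi_j(\tau v)$ for $0\le\tau\le1$, with dots denoting derivatives in $\tau$. Write $v_i=\max\{|a_i|,|b_i|\}$, $P_i=p_{t_i+\tau b_i}$ and $D_i=1+(\sqrt y-t_i-\tau b_i)^2$. Let $\Lambda_i=\log(w_i\rme^{\tau a_i}P_i)$, and let $\pi_i=\rme^{\Lambda_i}/f_{\tau v}$ be the posterior probabilities. Then
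\begin{equation}
\Phi_j(\tau v)=\log w_j+\tau a_j-\sum_yP_j\log\pi_j,\qquad-\log\pi_j=\log\sum_i\rme^{\Lambda_i}-\Lambda_j .
\end{equation}
By \eqref{eq:score}, $|\dot\Lambda_i|\lesssim v_iD_i$ and $|\ddot\Lambda_i|\lesssim v_i^2D_i$. Differentiating twice,
\begin{equation}
|\ddot\Phi_j|\lesssim\sum_yP_j\Big(v_j^2D_j^2(1-\log\pi_j)+\sum_i\pi_iv_i^2D_i^2\Big).
\end{equation}
Now $1-\log\pi_j\le2\pi_j^{-1/2}\lesssim\sqrt{q/(w_jP_j)}$ and $\pi_i\le\sqrt{\pi_i/\pi_j}\lesssim\sqrt{P_i/(w_jP_j)}$. By \eqref{eq:tail}, \eqref{eq:bhat} and \eqref{eq:sum},
\begin{equation}
|\ddot\Phi_j|\lesssim w_j^{-1/2}\|v\|^2\sum_i\rme^{-0.9\omega_i^2-(t_i-t_j)^2/6}\lesssim\|v\|^2\rme^{-0.85\omega_j^2}.
\end{equation}
Taylor's theorem finishes the proof.

\section{Proof of Lemma~\ref{lem:inverse}}\label{app:inverse}
Let $G(t,s)=\sum_yp_tp_s/f_0$. For $c\in\bbR^n$ we have $\sum_jc_j(\cL v)_j=\sum_iw_i(a_i\alpha_i+b_i\beta_i)$, where
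\begin{equation}
\alpha_i=\sum_lG(t_i,t_l)c_l,\qquad\beta_i=\sum_l\partial_1G(t_i,t_l)c_l+\frac{u_0'(t_i)}{w_i}c_i .
\end{equation}
Put $\zeta_i=|\alpha_i|+|\beta_i|$. The lemma says that the image under $\cL$ of a $\|\cdot\|$-ball of radius $O(1)$ contains the unit $\|\cdot\|_*$-ball. Comparing the support functions of these convex sets, we must prove that, for all $c$,
\begin{equation}\label{eq:dual}
\Sigma:=\sum_j\rme^{-0.85\omega_j^2}|c_j|\ \lesssim\ \Sigma':=\sum_iw_i\rme^{-0.45\omega_i^2}\zeta_i .
\end{equation}

\subsection{Nodes with Large $\omega_j$}
Fix $j$ with $\omega=\omega_j$ large. Let $\sigma=10^{-4}$ and $s_i=t_i-t_j$, and put
\begin{equation}
M_j=\max_i|c_i|\rme^{-\sigma s_i^2},\qquad\Xi_j=\max_i\zeta_i\rme^{-\sigma s_i^2}.
\end{equation}
We claim that
\begin{equation}\label{eq:localdual}
|c_j|\le\rme^{0.39\omega^2}\,\Xi_j+\rme^{-0.04\omega^2}M_j .
\end{equation}
Normalize $M_j=1$. Since $|c_j|\le1$, we may assume that $\Xi_j\le\rme^{-0.39\omega^2}$, and it suffices to show $|c_j|\le\rme^{-0.04\omega^2}$. Let $U(z)=\sum_lc_lk(z,t_l)$. There are $O(\omega+|s|)$ nodes within distance $1$ of $t_j+s$. So Lemma~\ref{lem:ref}(c) gives
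\begin{equation}\label{eq:Ugrowth}
|U(t_j+s+\rmi\eta)|\lesssim\omega\,\rme^{\eta^2+2\sigma s^2},\qquad s\ge-t_j .
\end{equation}

\emph{Step 1: $U$ and $U'$ are small at nearby nodes.} Let $|s_i|\le250\omega$. If $|\sqrt y-t_i|\le3\omega$, Lemma~\ref{lem:approx}(a) gives
\begin{equation}
p_{t_i}p_{t_l}\,|1/f_0-1/q|\lesssim\rme^{-0.49\omega^2}\sqrt{p_{t_i}p_{t_l}} .
\end{equation}
For all other $y$ we use $f_0\ge\sqrt{w_iw_lp_{t_i}p_{t_l}}$, which bounds the left side by $O(\omega+|t_i-t_l|)\sqrt{p_{t_i}p_{t_l}}$. Summing over $y$ with \eqref{eq:bhat} and \eqref{eq:score},
\begin{equation}
|(G-k)(t_i,t_l)|+|\partial_1(G-k)(t_i,t_l)|\lesssim\rme^{-0.49\omega^2-(t_i-t_l)^2/6}.
\end{equation}
Lemma~\ref{lem:approx}(a) also gives $|u_0'(t_i)|/w_i\lesssim\rme^{-0.48\omega^2}$. Comparing $U(t_i)$ with $\alpha_i$ and $U'(t_i)$ with $\beta_i$, we obtain
\begin{equation}\label{eq:nodes}
|U(t_i)|+|U'(t_i)|\lesssim\rme^{-0.39\omega^2+2\sigma s_i^2}.
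\end{equation}

\emph{Step 2: $U$ is small between the nodes.} Let $F(z)=U(z)\rme^{-3\sigma(z-t_j)^2}$ and $\cR=\cR_{t_j}(200,1)$. On the horizontal sides of $\cR$, \eqref{eq:Im} gives $|\cos^2\theta|\gtrsim\rme^{(2-O(\eps))\omega^2}$. On the vertical sides, $\sigma(\Re z-t_j)^2\ge4\omega^2$ and \eqref{eq:vertical} holds. So \eqref{eq:Ugrowth} gives $|F/\cos^2\theta|\le\rme^{-0.9\omega^2}$ on $\partial\cR$.

Let $t$ be real, not a node, with $|t-t_j|\le100\omega$. Apply the residue theorem to $F(z)/((z-t)\cos^2\theta(z))$ on $\cR$. The residue at $t$ is $F(t)/\cos^2\theta(t)$, and the residue at a node $t_i$ is
\begin{equation}
\frac1{\omega_i^2}\left(\frac{F'(t_i)-F(t_i)\theta''(t_i)/\omega_i}{t_i-t}-\frac{F(t_i)}{(t_i-t)^2}\right).
\end{equation}
After multiplication by $\cos^2\theta(t)\le\min\{1,4\omega^2(t-t_i)^2\}$, the latter is $O(|F(t_i)|+|F'(t_i)|)$. By \eqref{eq:nodes} this is $O(\rme^{-0.39\omega^2})$. There are $O(\omega^2)$ nodes in $\cR$, so $|F(t)|\le\rme^{-0.38\omega^2}$. For $|t-t_j|\ge100\omega$ the same bound follows directly from \eqref{eq:Ugrowth}. Thus
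\begin{equation}\label{eq:Usmall}
|U(t)|\le\rme^{-0.38\omega^2+3\sigma(t-t_j)^2},\qquad t\ge0 .
\end{equation}

\emph{Step 3: passage to a Gaussian kernel.} Let $V(s)=\sum_lc_l\rme^{-(s-s_l)^2}$. We show that
\begin{equation}\label{eq:Vsmall}
|V(s)|\lesssim\rme^{-0.38\omega^2+4\sigma s^2},\qquad s\in\bbR .
\end{equation}
For $|s|\ge100\omega$ this follows from $|V(s)|\lesssim\omega\rme^{2\sigma s^2}$. Otherwise put $t=t_j+s$, so that $t\ge t_j/2\ge\omega/(2\eps)$. By \eqref{eq:Usmall} and Lemma~\ref{lem:ref}(d), $\sum_lc_lk_0(t,t_l)$ obeys the bound in \eqref{eq:Vsmall}. Since $|s_l|\le2(t+t_l)$, its reflected terms satisfy $\sum_l|c_l|\rme^{-(t+t_l)^2}\le\sum_l\rme^{-0.9(t+t_l)^2}\lesssim\rme^{-\omega^2}$. This proves \eqref{eq:Vsmall}.

\emph{Step 4: recovery of $c_j$.} Put $\tilde c_l=c_l\rme^{-s_l^2/101}$ and $E(\xi)=\sum_l\tilde c_l\rme^{-\rmi\xi s_l}$. Then $|E(\xi)|\le\sum_l|\tilde c_l|\lesssim\omega$. By \eqref{eq:Vsmall} and \eqref{eq:window} with $\tau=0.01$, we also have $|E(\xi)|\lesssim\rme^{0.26\xi^2-0.38\omega^2}$.

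Let $H(z)=\sum_l\tilde c_l/(z-t_l)$. For $\Im z>0$ we have $1/(z-t_l)=-\rmi\int_0^\infty\rme^{\rmi\xi(z-t_l)}\rmd\xi$. Splitting the integral at $\xi=1.2\omega$ and using conjugate symmetry,
\begin{equation}
|H(z)|\le\int_0^\infty|E(\xi)|\,\rme^{-\xi\omega/4}\rmd\xi\lesssim\omega\,\rme^{-0.3\omega^2},\qquad|\Im z|=\omega/4 .
\end{equation}
The function $H(z)\cos\theta(z)\,\rme^{-\sigma(z-t_j)^2}$ is analytic on $\cR_{t_j}(100,1/4)$, where $|\cos\theta|\le\rme^{(1/4+O(\eps))\omega^2}$. Its modulus is therefore at most $\rme^{-0.04\omega^2}$ on the horizontal sides. The same bound holds on the vertical sides, where $|H|\lesssim\omega^2$ and $\sigma(\Re z-t_j)^2\ge\omega^2$. Its modulus at $t_j$ is $\omega|c_j|$. The maximum principle now proves \eqref{eq:localdual}.

Multiply \eqref{eq:localdual} by $\rme^{-0.85\omega_j^2}$ and sum over the nodes with $\omega_j\ge\Omega$, where $\Omega$ is large. Bounding the maxima in $M_j$ and $\Xi_j$ by sums and using \eqref{eq:sum},
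\begin{align}
\sum_{\omega_j\ge\Omega}\rme^{-0.85\omega_j^2}|c_j|&\le\sum_{i,j}\Big(\zeta_i\,\rme^{-0.46\omega_j^2}+\rme^{-0.02\Omega^2}|c_i|\,\rme^{-0.87\omega_j^2}\Big)\rme^{-\sigma(t_i-t_j)^2}\notag\\
&\le O(\Sigma')+O(\rme^{-0.02\Omega^2})\,\Sigma .\label{eq:densepart}
\end{align}
Fix the absolute constant $\Omega$ so that the last term is at most $\Sigma/4$.

\subsection{Nodes with $\omega_j<\Omega$}
Let $J=\{i:\omega_i\le2\Omega\}$ and $G_J=(G(t_i,t_l))_{i,l\in J}$. By \eqref{eq:gap}, the points $\pm t_i$ with $i\in J$ are separated by an absolute constant. For $x\in\bbR^J$, the bound $f_0\lesssim q_0$ and Lemmas~\ref{lem:ref}(d) and~\ref{lem:ingham} give
\begin{equation}
x^{\mathsf T}G_Jx\gtrsim\sum_{i,l\in J}x_ix_lk_0(t_i,t_l)=\frac1\pi\int\rme^{-\xi^2/4}\Big(\sum_{i\in J}x_i\cos\xi t_i\Big)^2\rmd\xi\gtrsim\sum_{i\in J}x_i^2 .
\end{equation}
For $i\in J$ and any $l$,
\begin{equation}
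G(t_i,t_l)\le\frac{\sum_y\sqrt{p_{t_i}p_{t_l}}}{\sqrt{w_iw_l}}=\frac{\rme^{-(t_i-t_l)^2/2}}{\sqrt{w_iw_l}}\lesssim\rme^{-(t_i-t_l)^2/3}.
\end{equation}
We now use the conjugation argument of Combes and Thomas \cite{ct}. For $0<\gamma\le1$, conjugating $G_J$ by $\mathrm{diag}(\rme^{\pm\gamma t_i})$ changes it by a matrix with absolute row and column sums $O(\gamma)$, hence with norm $O(\gamma)$. For a small absolute $\gamma$, both conjugates have inverses of norm $O(1)$. Thus $|(G_J^{-1})_{ji}|\lesssim\rme^{-\gamma|t_i-t_j|}$.

For $\omega_j<\Omega$ write
\begin{equation}
c_j=\sum_{i\in J}(G_J^{-1})_{ji}\Big(\alpha_i-\sum_{l\notin J}G(t_i,t_l)c_l\Big).
\end{equation}
If $i\in J$ and $l\notin J$, then $|t_j-t_i|+|t_i-t_l|\ge\Omega/\eps$, and \eqref{eq:slow} gives $\rme^{0.85\omega_l^2}\lesssim\rme^{2\eps(t_i-t_l)^2}$. Summing over the separated points $t_i$ and $t_j$,
\begin{equation}\label{eq:sparsepart}
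\sum_{\omega_j<\Omega}|c_j|\le O(\Sigma')+O(\rme^{-\gamma\Omega/(2\eps)})\,\Sigma .
\end{equation}
For small $\eps$ the last term is at most $\Sigma/4$. Adding \eqref{eq:densepart} and \eqref{eq:sparsepart} gives $\Sigma\le O(\Sigma')+\Sigma/2$, which is \eqref{eq:dual}.

\end{document}
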